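\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cO}{\mathcal O}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\ii}{\mathrm i}
\newcommand{\en}[1]{\|#1\|_{\epsilon}}
\newcommand{\Long}{\mathrm{Long}}
\newcommand{\Crit}{\mathrm{Crit}}
\DeclareMathOperator{\dist}{dist}

\title{Regularized Fourier extension at the asymptotic cost of an FFT\\ on smooth nondegenerate domains in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fourier extension approximates a function on a bounded domain by a least squares fit with $N$ Fourier modes on a bounding box. The scheme is spectrally accurate, but its linear system is severely ill-conditioned, and the AZ algorithm needs about $N^{3-2/d}$ operations to solve it in $d$ dimensions. Splines on a Cartesian grid have been proposed as a cheaper substitute with algebraic convergence. We show that, on a class of curved domains and in every fixed dimension $d\ge2$, the Fourier problem itself can be solved in $\cO(N\log N+N^{1-1/d}\log^C(N/\epsilon))$ arithmetic operations. Here $\epsilon$ is a Tikhonov regularization parameter. The cost is $\cO(N\log N)$ as long as $\epsilon\ge\exp(-N^c)$. We assume that the boundary is of class $C^2$ and that its second fundamental form is nonsingular on every coordinate subspace tangent to it. This includes all convex bodies with positive curvature, also with holes of the same kind, and almost every rotation of any planar $C^2$ domain. The result covers samples on a Cartesian grid with fixed oversampling, and the continuous problem when its matrix entries are given. The algorithm is deterministic. It reduces the problem to a sparse system on the boundary, which is preconditioned by blocks of polylogarithmic size. The result is asymptotic: the exponent $C$ that we obtain is very large.
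\end{abstract}

\noindent\textbf{Keywords}\, function approximation, frames, Fourier extension, AZ algorithm, wave packets, Schwarz preconditioner\\

\noindent\textbf{Mathematics Subject Classification (2020)}\, 65D15, 65T40, 65F08, 65Y20

\section{Introduction}

A function on a domain $\Omega\subset(0,1)^d$ can be approximated without a mesh by fitting a Fourier series on the unit cube to its values in $\Omega$. This is the Fourier extension scheme~\cite{Boyd,BHP,Huy}. It converges spectrally for smooth functions. The least squares matrix is numerically singular, but a regularized solution is accurate to about the size of the regularization parameter $\epsilon$~\cite{AH}. The drawback is the cost. The matrix can be applied with an FFT, yet the standard bound on the number of unpreconditioned iterations is proportional to $1/\epsilon$, and $\epsilon$ has to be small.

In one dimension there are solvers with $\cO(N\log^2N)$ complexity~\cite{Lyon,MH1}, see also~\cite{Karnik}. Matthysen and Huybrechs~\cite{MH2} obtained $\cO(N^2\log^2N)$ in two dimensions. Their method, which later became the AZ algorithm~\cite{AZ}, applies a direct solver to the singular values that are close to neither $0$ nor $1$. Up to logarithms, there are $N^{1-1/d}$ of those and the cost is $N^{3-2/d}$. Hierarchical solvers for nonuniform Fourier inversion~\cite{WEB,LL} compress off-diagonal blocks, whose ranks also grow like a power of $N$ when $d>1$. Fast extensions can be built from local patches or along normals~\cite{BY,EFJ,ZW}, but these methods do not solve the global least squares problem.

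Copp\'e and Huybrechs~\cite{CH} responded to this cost by replacing the Fourier modes with B-splines. Using compactly supported duals, they confined the ill-conditioning to a sparse system attached to $\partial\Omega$, and proved a complexity of $\cO(N^{3(d-1)/d})$ for $d>1$. In exchange, spectral accuracy is lost. Their work raises the question whether this exchange is necessary.

We show that asymptotically it is not, in any dimension, if the domain is smooth and nondegenerate in the sense of Assumption~\ref{ass}. Our main result, Theorem~\ref{thm:main}, is that the Tikhonov regularized Fourier extension problem on such a domain can be solved in
\[
\cO\big(N\log N+N^{1-1/d}\log^C(N/\epsilon)\big)
\]
operations. Both the samples and the frequencies are those of the original problem. The ill-conditioning only affects the second term, which is of lower order unless $\epsilon$ is exponentially small in a power of $N$.

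In \S\ref{s:packets} we introduce wave packets, which take over the role of the B-splines in~\cite{CH}. A packet that stays away from $\partial\Omega$ is an eigenvector of the problem to high precision, and the other packets form a sparse system. The approximation problem and the class of domains are described in \S\ref{s:scheme}.

The difficulty lies in solving the sparse system. Packets can be long in any subset of the coordinate directions, so they connect distant parts of the boundary. Moreover, a dense factorization on a set of codimension $k$ costs $N^{3(d-k)/d}$ operations. No reduction to a fixed codimension can therefore be enough in all dimensions. In \S\ref{s:Z} we split the problem completely, into blocks of polylogarithmic size. The proof has two mechanisms. The first is a filter that only looks into the domain, so that it separates scales without importing values from outside. The second is a cutoff function with one-sided spectrum, which shortens long packets without creating frequencies outside the prescribed set. We apply them alternately, by induction on the number of coordinate directions that are tangent to the boundary. The algorithm and its complexity follow in \S\ref{s:alg}.

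Several ingredients are known. Tensor product wave packets with Gevrey windows on a Whitney decomposition of a cube were used by Israel and Mayeli~\cite{IM} to count eigenvalues of spatio-spectral limiting operators. We use a tight frame version in the style of~\cite{DGM}. Sparse multiscale representations of operators go back to~\cite{BCR}. One-sided kernels with vanishing moments come from the extension operators of Stein~\cite{Stein} and Rychkov~\cite{Rychkov}, and our cutoffs are quantitative versions of classical analytic peak functions. The preconditioner is of additive Schwarz type~\cite{Xu}, a common remedy for ill-conditioning in immersed finite elements~\cite{dP}.

\section{Wave packets and one-sided filters}\label{s:packets}

We fix $d\ge2$ and a real oversampling factor $q>1$. Let $N=n^d$, $L=\lceil qn\rceil$ and $0<\epsilon\le1/2$. We work in grid units, on the torus $(\R/L\Z)^d$. Distances are periodic and, like the sizes $|\cdot|$ of gradients and offsets, are measured in the maximum norm. For $S\subset\{1,\dots,d\}$ we write $t_S=(t_i)_{i\in S}$.

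Let $\mu$ be either the Lebesgue measure or the counting measure on the integer points. The functions
\[
L^{-d/2}e^{2\pi\ii\,\xi\cdot t/L},\qquad \xi\in\{1,\dots,n\}^d,
\]
are orthonormal for both measures. We call their span $V$ and identify it with $\mathbb C^N$.

Constants $c,C>0$ and exponents $\cO(1)$ depend only on $d$, $q$ and the function that will define the domain. We set
\[
\rho=\lceil C_0\log^3(L/\epsilon)\rceil,\qquad \lambda_0=\rho^{100d},\qquad \lambda_*=\lambda_0^{50^{2d}}.
\]
A quantity is \emph{negligible} if it is bounded by $C(L/\epsilon)^Ce^{-c\rho^{1/3}}$, and $\approx$ denotes equality up to a negligible error. The constant $C_0$ is chosen last. It makes $\rho$ larger than any given constant, and negligible quantities smaller than any given power of $\epsilon/L$. Multiplying by $(L/\epsilon)^{\cO(1)}$, or summing that many terms, preserves negligibility. In particular, the choice of norm on $V$ does not matter for this notion.

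We assume from now on that $L\ge\lambda_*$. Otherwise $N=\rho^{\cO(1)}$, and a dense solver already achieves the complexity that we claim.

\subsection{A tight frame}

The \emph{scale} of a univariate frequency $\xi\in\{1,\dots,n\}$ is
\[
\ell(\xi)=\frac{L}{\min(\xi,\,n+1-\xi)}.
\]
Thus, large scales belong to frequencies near the left or the right edge of the band. A frequency of scale $\ell$ can be localized to an interval of length about $\ell$ without leaving the band.

\begin{lemma}\label{lem:frame}
There is a Parseval frame $\{\phi_\beta\}_{\beta\in\cI}$ of $V$ with $\cO(N)$ elements, whose analysis and synthesis take $\cO(N\log N)$ operations. It is the tensor product of univariate Parseval frames. A univariate packet is either left or right, has a length $R=L/M\in(3/8,L/2]$ with $M$ a power of two, and has a centre $z\in\{0,R,\dots,(M-1)R\}$. All such lengths above a constant occur. The frequencies of a packet satisfy $R<\ell(\xi)<8R$, with $\xi<M$ for a left packet and $n+1-\xi<M$ for a right one, and
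\[
|\phi(t)|\le C\exp\big(-c(|t-z|/R)^{1/2}\big).
\]
\end{lemma}

The proof is in Appendix~\ref{app:A}. We write $R_i=R_i(\beta)$ and $z_i=z_i(\beta)$ for the sides and the centre of $\beta\in\cI$, and $\cI_S$ for the indices of packets in the variables $t_S$. The synthesis operator is $\Phi$, so that $\Phi\Phi^*=I$. With
\[
B(\beta,a)=\{t:\ |t_i-z_i|\le aR_i\text{ for all }i\},
\]
the packet $\phi_\beta$ is negligible outside $B(\beta,\rho)$.

We say that $v\in V$ is \emph{carried by} $J\subset\cI$ if $\langle v,\phi_\beta\rangle\approx0$ for all $\beta\notin J$. Carriers are found as follows. Suppose that $\|v\|\le(L/\epsilon)^{\cO(1)}$, that its scales in direction $i$ lie in $[a,b]$, and that $v(t)\approx0$ for $|t_i-p_i|>h$. Then $v$ is carried by the indices with
\begin{equation}\label{eq:carrier}
a/8\le R_i\le b,\qquad |z_i-p_i|\le h+\rho R_i .
\end{equation}
In particular, $\langle\phi_\beta,\phi_\gamma\rangle\approx0$ unless corresponding sides agree within a factor $8$ and $B(\beta,\rho)$ meets $B(\gamma,\rho)$. We then call $\beta$ and $\gamma$ \emph{neighbours}. The operator
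\[
\Pi_J=\sum_{\beta\in J}\langle\,\cdot\,,\phi_\beta\rangle\phi_\beta
\]
satisfies $0\le\Pi_J\le I$. We have $\Pi_J\phi_\beta\approx\phi_\beta$ if $J$ contains all neighbours of $\beta$, and $\Pi_J\phi_\beta\approx0$ if it contains none.

\subsection{One-sided filters and cutoffs}\label{ss:filters}

The objects in this subsection are needed in the analysis only. They all derive from one kernel, which is constructed in Appendix~\ref{app:B}.

\begin{lemma}\label{lem:kernel}
For every $r\ge\rho$ there is a sequence $h_r$, supported on the integers in $[r/\rho,\rho r]$, with $\sum_y|h_r(y)|\le C$, such that $\hat h_r(x)=\sum_yh_r(y)e^{2\pi\ii xy}$ satisfies
\[
\hat h_r(x)\approx1\quad\text{if }\dist(x,\Z)\le\frac1{\rho r},\qquad
\hat h_r(x)\approx0\quad\text{if }\dist(x,\Z)\ge\frac\rho r .
\]
\end{lemma}

We say that a Fourier multiplier $E$ on $V$ \emph{reads at} a set of integer offsets if
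\begin{equation}\label{eq:reads}
Ev(t)\approx Hv(t):=\sum_yh(y)v(t+y)\qquad\text{for all $t$ and all }\|v\|\le1,
\end{equation}
where $h$ is supported on that set and $\sum|h(y)|\le C$. The operator $H$ is bounded on all of $L^2(\mu)$.

\paragraph{Edge filters.} Let $r\ge\rho^2$ and $s=\pm1$. We take the univariate symbols $\hat h_r(s\xi/L)$ and $\hat h_r(s(\xi-n-1)/L)$, and round them to $1$ and $0$ in the two regions of Lemma~\ref{lem:kernel}. This gives multipliers $E_r^{s,\sigma}$ with $\sigma\in\{\text{left},\text{right}\}$, which read at offsets in $s[r/\rho,\rho r]$. On the half $\sigma$ of the band, the symbol is $1$ for $\ell\ge\rho r$ and $0$ for $\ell\le r/\rho$. It vanishes on the other half, because $q>1$ and $\rho$ is large. We write $E_r^s$ for the sum of the two multipliers.

\paragraph{Band filters.} For a \emph{level} $j=0,1,\dots$ we set $P=\rho^{10j+13}$ and
\[
m_j^s=E^s_{\rho^{10j-2}}-E^s_{\rho^{10j+12}},
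\]
where the first term is replaced by the identity if $j=0$. The symbol of $m^s_j$ is
\begin{equation}\label{eq:band}
1\ \text{ if }\ \rho^{10j-1}\le\ell\le\rho^{10j+11},\qquad 0\ \text{ unless }\ P/\rho^{16}<\ell<P .
\end{equation}
The filter reads at offsets in $s[P/\rho^{16},P]$, together with the offset $0$ if $j=0$. The level of a length $R$ is the $j$ with $\rho^{10j}\le R<\rho^{10j+10}$, and it is $0$ if $R<1$.

\paragraph{Cutoffs with one-sided spectrum.} For $D\le L/\rho^4$ we set $\zeta(t)=\hat h_r(t/L)$ with $r=L/(\rho^3D)$. This bounded trigonometric polynomial has its frequencies in $[L/(\rho^4D),L/(\rho^2D)]$, and
\begin{equation}\label{eq:bump}
\zeta(t)\approx1\quad\text{if }|t|\le\rho^2D,\qquad \zeta(t)\approx0\quad\text{if }|t|\ge\rho^4D .
\end{equation}
Multiplication by $\zeta^{\rm left}=\zeta$ moves frequencies near the left edge further into the band. Multiplication by $\zeta^{\rm right}=\overline\zeta$ does the same at the right edge.

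\section{The approximation scheme}\label{s:scheme}

\subsection{The discrete and the continuous problem}

Let $X=L\Omega$, with characteristic function $\chi$. Given data $f\in L^2(X,\mu)$, the regularized Fourier extension is the minimizer of
\begin{equation}\label{eq:ls}
\mathcal E(v)=\int_X|v-f|^2\,d\mu+\epsilon^2\|v\|^2,\qquad v\in V .
\end{equation}
Any other cube of $n^d$ consecutive frequencies, such as a centred one, leads to this problem after a modulation. Let $A:V\to L^2(X,\mu)$ be the restriction operator and let $G=A^*A$. The minimizer solves
\begin{equation}\label{eq:system}
G_\epsilon x=b,\qquad G_\epsilon=G+\epsilon^2I,
\end{equation}
with $b=A^*f$. The associated energy norm is
\[
\en v^2=\langle G_\epsilon v,v\rangle=\|\chi v\|^2+\epsilon^2\|v\|^2 .
\]

For the counting measure, $A$ is the submatrix of the DFT studied in~\cite{MH2}, and $b$ is obtained by one FFT. For the Lebesgue measure, $G$ is the multilevel Toeplitz matrix whose symbol is the characteristic function of $\Omega$. In that case we take $q=2$, and we regard $b$ and the $\cO(N)$ distinct entries of $G$ as given.

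\subsection{The domain}

Let $\Omega=\{F\ge0\}$ be a compact subset of $(0,1)^d$, where $F$ is a $1$-periodic $C^2$ function with $\nabla F\neq0$ wherever $F=0$. For $U\subset\{1,\dots,d\}$ we denote by $\nabla_U$ and $\nabla^2_U$ the gradient and the Hessian in the variables indexed by $U$. From here on, $S$ always denotes the complement of $U$.

\begin{assumption}\label{ass}
For every nonempty $U$ and every $x\in\partial\Omega$ with $\nabla_UF(x)=0$, the matrix $\nabla_U^2F(x)$ is invertible. Equivalently, the second fundamental form of $\partial\Omega$ is nonsingular on every tangent coordinate subspace.
\end{assumption}

The assumption is stable under $C^2$-small perturbations. It holds in the following cases.
\begin{itemize}
\item Every component of $\partial\Omega$ has a definite second fundamental form. This covers positively curved convex bodies in any dimension and position, also with holes of the same kind, and disjoint unions of such domains.
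\item The domain is almost any rotation of a planar $C^2$ domain. For $d=2$ the assumption says that the coordinate directions are regular values of the Gauss map, so Sard's theorem applies.
\item The domain is a sufficiently thin solid torus in $\R^3$ with axis $(1,1,1)$. A tangent coordinate vector then has a component of at least $1/\sqrt3$ along the meridian, where the curvature is large. The Gaussian curvature vanishes only where the normal is parallel to the axis.
\end{itemize}
For $d\ge3$ it is a real restriction, since it excludes asymptotic directions parallel to a coordinate axis.

We rescale $F$ to $g(t)=L^2F(t/L)$. Then $X=\{g\ge0\}$, $|\nabla g|\le CL$, and the Hessian of $g$ is bounded by $C$. A point $p$ is \emph{$U$-critical} if $\nabla_Ug(p)=0$. Every point is $\emptyset$-critical.

\begin{lemma}\label{lem:geo}
Under Assumption~\ref{ass} there is an $\eta>0$ such that the following holds for every $U$.
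\begin{enumerate}
\item[(a)] If $\dist(t,\partial X)\le\eta L$ and $|\nabla_Ug(t)|\le\eta L$, then there is a $U$-critical point $p$ with $p_S=t_S$ and $|p-t|\le C|\nabla_Ug(t)|$.
\item[(b)] If $p$ is $U$-critical, $\dist(p,\partial X)\le\eta L$ and $|t-p|\le\eta L$, then
\[
|t-p|\le C\big(|\nabla_Ug(t)|+|t_S-p_S|\big).
\]
\end{enumerate}
Moreover, $|\nabla g|>\eta L$ within distance $\eta L$ of $\partial X$.
\end{lemma}

\begin{proof}
The case $U=\emptyset$ is trivial. Otherwise, the $C^1$ map $x\mapsto(\nabla_UF(x),x_S)$ has an invertible Jacobian on the compact set $\Sigma=\{x\in\partial\Omega:\nabla_UF(x)=0\}$. By the inverse function theorem there is an $a>0$ such that the map is uniformly bi-Lipschitz on the balls of radius $3a$ with centre in $\Sigma$. The image of such a ball contains the $(a/C)$-neighbourhood of the image of the concentric ball of radius $a$. By compactness, if $\eta$ is small, every $x$ with $\dist(x,\partial\Omega)\le\eta$ and $|\nabla_UF(x)|\le\eta$ is within distance $a$ of $\Sigma$. Statements (a) and (b) follow by rescaling. The last statement is the case $S=\emptyset$, in which $\Sigma$ is empty.
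\end{proof}

By (b), distinct $U$-critical points within distance $\eta L$ of $\partial X$ that share their $S$-coordinates are more than $\eta L$ apart. Hence there are at most $C$ of them.

\subsection{The main result}

We count arithmetic operations and comparisons. Evaluations of elementary functions, of $F$ and of $\nabla F$ have unit cost.

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $q>1$, and let Assumption~\ref{ass} be satisfied. In the discrete and in the continuous setting, there is a deterministic algorithm which, for any $n$, $0<\epsilon\le1/2$ and $b\in\mathbb C^N$, returns $x$ with
\[
\|x-G_\epsilon^{-1}b\|\le\epsilon^2\|b\|
\]
in $\cO\big(N\log N+N^{1-1/d}\log^C(N/\epsilon)\big)$ operations, including all precomputation. The constants depend only on $d$, $q$ and $F$. In particular, there is a $c>0$ such that the cost is $\cO(N\log N)$ uniformly for $\epsilon\ge\exp(-N^c)$.
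\end{theorem}

The computed solution has the error bound familiar from frame approximation~\cite{AH}.

\begin{corollary}
For $b=A^*f$, the output of Theorem~\ref{thm:main} satisfies
\[
\|Ax-f\|^2+\epsilon^2\|x\|^2\le2\min_{v\in V}\big(\|Av-f\|^2+\epsilon^2\|v\|^2\big).
\]
\end{corollary}

\begin{proof}
Since $\|A\|\le1$, we have $\min\mathcal E\ge\epsilon^2\|f\|^2/(1+\epsilon^2)$. On the other hand, $\mathcal E(x)-\min\mathcal E=\en{x-G_\epsilon^{-1}b}^2\le(1+\epsilon^2)\epsilon^4\|f\|^2$, which is smaller.
\end{proof}

If the frequencies are centred and the data come from a function with a $C^\infty$ periodic extension, we can take a truncated Fourier series for $v$. The root mean square error with respect to $\mu$ is then $\cO(n^{-m}+\epsilon)$ for every $m$.

\section{An approximate inverse with small blocks}\label{s:Z}

\subsection{The choice of $Z$ based on critical points}

Let $U\subset\{1,\dots,d\}$ and $\alpha\in\cI_S$. We denote by $\mathcal P(\alpha)$ the set of integer points $p$ of the torus with $p_S=\lfloor z(\alpha)\rfloor$ for which
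\[
p_U=0\qquad\text{or}\qquad\big(\,|F(p/L)|\le1/\rho\ \text{ and }\ |\nabla_Ug(p)|\le\rho\,\big).
\]
By Lemma~\ref{lem:geo}, $\#\mathcal P(\alpha)\le C\rho^d$. Each $p\in\mathcal P(\alpha)$ defines a \emph{block}
\begin{equation}\label{eq:block}
J(\alpha,p)=\Big\{\beta\in\cI:\ p\in B(\beta,\lambda_*),\quad \lambda_*^{-1}\le\frac{R_i(\beta)}{R_i(\alpha)}\le\lambda_*\ \text{ for }i\in S\Big\}.
\end{equation}
For $U=\emptyset$ a block consists of packets that resemble $\alpha$, including $\alpha$ itself. In general, it contains all lengths in the directions of $U$. For $S=\emptyset$ there is a single, empty index $\alpha$.

Every block has $\rho^{\cO(1)}$ elements, and every index belongs to $\rho^{\cO(1)}$ blocks. Let $\Phi_J$ be the synthesis operator of the packets in $J$. We define
\begin{equation}\label{eq:Z}
Z=\sum_J\Phi_JG_J^{-1}\Phi_J^*,\qquad G_J=\Phi_J^*G\Phi_J+\epsilon^2I,
\end{equation}
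where the sum runs over all blocks.

\begin{theorem}\label{thm:Z}
Provided Assumption~\ref{ass} is satisfied, there is a constant $\kappa$ such that the eigenvalues of $ZG_\epsilon$ lie in $[\rho^{-\kappa},\rho^\kappa]$.
\end{theorem}

The rest of this section is devoted to the proof. We have $Z=WW^*$, where $W$ is the block row with entries $\Phi_JG_J^{-1/2}$. The formula for a minimum norm solution gives the usual identity
\begin{equation}\label{eq:schwarz}
\langle Z^{-1}u,u\rangle=\min\Big\{\sum_Jc_J^*G_Jc_J:\ u=\sum_J\Phi_Jc_J\Big\}.
\end{equation}
The packets of $J(\alpha,p)$ are negligible at $t$ unless $t_S\in B(\alpha,3\lambda_*^2)$. For a given $t$ this leaves $\rho^{\cO(1)}$ blocks. We apply the Cauchy--Schwarz inequality at each point and absorb the negligible terms using $G_J\ge\epsilon^2I$. This yields
\begin{equation}\label{eq:overlap}
\Big\|\sum_J\Phi_Jc_J\Big\|_\epsilon^2\le\rho^{\cO(1)}\sum_Jc_J^*G_Jc_J ,
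\end{equation}
which is the upper bound in Theorem~\ref{thm:Z}.

For the lower bound, we say that $v\in V$ \emph{splits} if
\[
v\approx\sum_Jv_J,\qquad v_J\in V\text{ carried by }J,\qquad\sum_J\en{v_J}^2\le\rho^{\cO(1)}.
\]
It makes no difference if we allow $\rho^{\cO(1)}$ terms per block. If $c_J$ consists of the frame coefficients of $v_J$ with indices in $J$, then $\Phi_Jc_J\approx v_J$, and $c_J^*G_Jc_J\le\en{v_J}^2$ up to a negligible error. Hence, by~\eqref{eq:overlap}, a function that splits has energy norm $\rho^{\cO(1)}$.

We will show that every $u$ with $\en u=1$ splits, by subtracting functions that split until one block is left. Note that $u$ may have norm $1/\epsilon$ outside $X$. The task is to keep those values from entering $X$.

\subsection{The structure of the remainders}

The remainders are carried by two kinds of indices. The set $\Long(k,\lambda)$ consists of the indices with at least $k$ sides of length $L/\lambda$ or more. The set $\Crit(k,\lambda,D)$ consists of the indices that have a \emph{witness} $(U,p)$. This means that $\#U=k$, that $p$ is $U$-critical with $\dist(p,\partial X)\le D$, and that
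\begin{equation}\label{eq:witness}
\begin{aligned}
&R_l\le\lambda R_i&&\text{for all }i\in U,\ l\notin U,\\
&R_i\le D,\quad|z_i-p_i|\le\min(\lambda R_i,D)&&\text{for all }i .
\end{aligned}
\end{equation}
Loosely speaking, the $k$ longest directions of such a packet are tangent to a level set of $g$ at a point of the packet. Both sets grow with $\lambda$ and $D$.

In the next two propositions we assume that
\begin{equation}\label{eq:param}
\rho^{100}\le\lambda,\qquad\lambda^{50}\le\lambda_*,\qquad L/\lambda\le D\le L/\rho^{50},
\end{equation}
and we put $\lambda'=\lambda^{50}$ and $D'=\rho^{21}D$. The function $v\in V$ satisfies $\en v\le\rho^{\cO(1)}$.

\begin{proposition}\label{prop:long}
Let $1\le k\le d-1$ and let $v$ be carried by $\Crit(k,\lambda,D)\cup\Long(k,\lambda)$. Then $v$ is the sum of a function that splits and a function carried by $\Crit(k,\lambda',D')\cup\Long(k+1,\lambda')$.
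\end{proposition}

\begin{proposition}\label{prop:crit}
Let $0\le k\le d-1$ and let $v$ be carried by $\Crit(k,\lambda,D)\cup\Long(k+1,\lambda)$. Then $v$ is the sum of a function that splits and a function carried by $\Crit(k+1,\lambda',D')\cup\Long(k+1,\lambda')$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:Z}]
Let $\en u=1$, and consider the terms $\langle u,\phi_\beta\rangle\phi_\beta$ for which $B(\beta,\rho)$ does not meet $\partial X$. Each is carried by the block with $U=\emptyset$ and $\alpha=\beta$. If the box lies in $X$ then $\langle u,\phi_\beta\rangle\approx\langle\chi u,\phi_\beta\rangle$, and otherwise $\chi\phi_\beta\approx0$. By Bessel's inequality, the sum of these terms splits.

The rest of $u$ is carried by the indices for which $B(\beta,\rho^2)$ meets $\partial X$. They belong to
\[
\Crit(0,\lambda_0,\rho^2L/\lambda_0)\cup\Long(1,\lambda_0).
\]
We apply Proposition~\ref{prop:crit} with $k=0$. Then, for $k=1,\dots,d-1$, we apply Proposition~\ref{prop:long} followed by Proposition~\ref{prop:crit}. The conditions~\eqref{eq:param} hold in each of these $2d-1$ steps, and each remainder has energy norm $\rho^{\cO(1)}$. The final set $\Crit(d,\cdot,\cdot)$ is empty by Lemma~\ref{lem:geo}. Hence the last remainder is carried by $\Long(d,\lambda_*)$, which is contained in the block with $S=\emptyset$ and $p=0$.

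Thus $u$ splits. This gives $u=\sum_J\Phi_Jc_J+e$ with $\sum_Jc_J^*G_Jc_J\le\rho^{\cO(1)}$ and $e\approx0$. We expand $e$ in the frame and assign each coefficient to a block that contains its index. By~\eqref{eq:schwarz}, $\langle Z^{-1}u,u\rangle\le\rho^{\cO(1)}$.
\end{proof}

Both propositions use the following notation. For given $U$ and $D$, let $\mathcal C(a)$ be the set of $U$-critical points $p$ with $p_S=a$ and $\dist(p,\partial X)\le\rho D$. It has at most $C$ elements, which are more than $\eta L$ apart. Suppose that $\tilde p$ is $U$-critical, $\dist(\tilde p,\partial X)\le D$ and $|\tilde p_S-a|\le D$. Then Lemma~\ref{lem:geo}(a), applied at $(\tilde p_U,a)$, shows that
\begin{equation}\label{eq:transport}
\text{there is a }p\in\mathcal C(a)\text{ with }|p-\tilde p|\le C|\tilde p_S-a| .
\end{equation}

\subsection{Shortening the long packets}

\begin{proof}[Proof of Proposition~\ref{prop:long}]
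\emph{Step 1: the pieces.} Let $\#U=k$, and let $\alpha\in\cI_S$ have largest side $w\le L/\lambda^{10}$. For any function $u$ we write
\[
u_\alpha(t_U)=\int u(t_U,t_S)\overline{\phi_\alpha(t_S)}\,d\mu(t_S).
\]
Then $v_\alpha=\sum_{\gamma\in\cI_U}\langle v,\phi_\gamma\otimes\phi_\alpha\rangle\phi_\gamma$. Call $\gamma$ long if all its sides are at least $L/\lambda$. For $\sigma\in\{\text{left},\text{right}\}^U$, let $v_\alpha^\sigma$ be the part of this sum over the long $\gamma$ of type $\sigma$. With the cutoffs of~\eqref{eq:bump} we define
\[
T_\alpha v=\phi_\alpha(t_S)\sum_\sigma\Big(1-\sum_{p\in\mathcal C(z(\alpha))}\zeta_p^\sigma(t_U)\Big)v_\alpha^\sigma(t_U),
\qquad\zeta^\sigma_p(t_U)=\prod_{i\in U}\zeta^{\sigma_i}(t_i-p_i).
\]
The frequencies of $\zeta_p^\sigma v^\sigma_\alpha$ lie in the band, at distances between $L/(\rho^4D)$ and $2\lambda$ from the edges. Its scales therefore lie in $[L/(2\lambda),\rho^4D]$. It follows that $T_\alpha v\in V$ and, by~\eqref{eq:carrier}, that $T_\alpha v$ is carried by the block $J(\alpha,p)$ with $p_U=0$. Also $\|T_\alpha v\|\le C\|v_\alpha\|$.

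\emph{Step 2: the values on $X$.} Let $t\in X$. By~\eqref{eq:bump}, $T_\alpha v(t)\approx0$ unless
\begin{equation}\label{eq:away}
|t_S-z(\alpha)|\le\rho w\qquad\text{and}\qquad|t_U-p_U|>\rho^2D\quad\text{for all }p\in\mathcal C(z(\alpha)),
\end{equation}
so we assume this. Choose $i_0\in U$ with $|\partial_{i_0}g(t)|=|\nabla_Ug(t)|$, let $s$ be the sign of that derivative, and set
\[
E^\sigma=E^{s,\sigma_{i_0}}_{\lambda^4w}\otimes\bigotimes_{i\in U\setminus\{i_0\}}E^{+,\sigma_i}_{\lambda^2w}.
\]
Here and below, the sign of $0$ is $+$. All offsets of $E^\sigma$ are smaller than $D$.

We claim that $v_\alpha^\sigma(t_U)\approx E^\sigma v_\alpha(t_U)$. The filter reproduces the long packets of type $\sigma$ and annihilates the other long packets. Any other $\gamma$ whose coefficient is not negligible has $(\gamma,\alpha)\in\Crit(k,\lambda,D)$, with a witness $(\tilde U,\tilde p)$. If $\tilde U\ne U$, there are $i\in U\setminus\tilde U$ and $l\in\tilde U\cap S$. Then $R_i\le\lambda R_l\le\lambda w$, so $E^\sigma\phi_\gamma=0$. If $\tilde U=U$, then by~\eqref{eq:transport} the centre of $\gamma$ is within $2D$ of $p_U$ for some $p\in\mathcal C(z(\alpha))$. Its sides are at most $D$, so $E^\sigma\phi_\gamma(t_U)\approx0$ by~\eqref{eq:away}. This proves the claim.

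Up to a negligible error, $E^\sigma v_\alpha(t_U)$ involves only values $v(t+y)$ with
\[
sy_{i_0}\in[\lambda^4w/\rho,\rho\lambda^4w],\qquad|y_i|\le\rho\lambda^2w\quad(i\ne i_0).
\]
All these points lie in $X$. This is clear if $\dist(t,\partial X)>D$. Otherwise $|\nabla_Ug(t)|\ge D\ge L/\lambda$. Indeed, if not, Lemma~\ref{lem:geo}(a) at $(t_U,z(\alpha))$ would give a point of $\mathcal C(z(\alpha))$ within $CD$ of $t$, contrary to~\eqref{eq:away}. By Taylor's theorem and $w\le L/\lambda^{10}$,
\[
g(t+y)-g(t)\ge\frac L\lambda\,\frac{\lambda^4w}\rho-CL\rho\lambda^2w-C(\rho\lambda^4w)^2>0 .
\]
We may therefore replace $v$ by $\chi v$. For each $\alpha$ there are at most $C$ operators $H$ of the form~\eqref{eq:reads} such that, up to a negligible error,
\[
|T_\alpha v(t)|\le C|\phi_\alpha(t_S)|\sum_H|H(\chi v)_\alpha(t_U)|,\qquad t\in X .
\]
Hence $\|\chi T_\alpha v\|\le C\|(\chi v)_\alpha\|$ up to a negligible error. By Bessel's inequality in $\alpha$, the function $\sum_{U,\alpha}T_\alpha v$ splits.

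\emph{Step 3: the remainder.} Each index of $\Long(k,\lambda)\setminus\Long(k+1,\lambda^{10})$ was used exactly once, and no index was used twice. Thus $v-\sum T_\alpha v$ consists of two parts. The first is, up to a negligible error, a combination of packets in $\Crit(k,\lambda,D)\cup\Long(k+1,\lambda^{10})$. It is carried by their neighbours. The second consists of the functions $\zeta_p^\sigma v_\alpha^\sigma\phi_\alpha$. By~\eqref{eq:carrier}, such a function is carried by indices $\beta$ for which $\beta_S$ is a neighbour of $\alpha$ and
\[
L/(16\lambda)\le R_i\le\rho^4D,\qquad|z_i-p_i|\le2\rho^5D\qquad(i\in U).
\]
These indices lie in $\Crit(k,\lambda',D')$, with witness $(U,p)$. Both parts are therefore carried by the stated set.
\end{proof}

\subsection{Adding a tangent direction}

Two indices are \emph{linked} if, in each direction, their sides agree within a factor $64$ and their centres differ by at most $\rho^{18}$ times the larger side. They are \emph{close} if they are joined by at most $3^d$ links. Close indices have sides that agree within a factor $C$, and their centres differ by at most $\rho^{19}R_i$.

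\begin{proof}[Proof of Proposition~\ref{prop:crit}]
We first replace $(\lambda,D)$ by $(\lambda^2,\rho^{20}D)$. With these new values, the set
\[
\mathcal J=\Crit(k,\lambda,D)\cup\Long(k+1,\lambda)
\]
contains all indices that are close to the original carrier. We have $L/\lambda\le D\le L/\rho^{30}$ and $\lambda^{25}\le\lambda_*$. It suffices to obtain a remainder carried by
\begin{equation}\label{eq:goal}
\Crit(k+1,\lambda^{16},2D)\cup\Long(k+1,\lambda^{22}).
\end{equation}

\emph{Step 1: the operators.} Let $\#U=k$. For a vector of levels $j=(j_i)_{i\in S}$ we put
\[
P_i=\rho^{10j_i+13},\qquad w=\max_{i\in S}P_i,\qquad S^*=\{i\in S:\ P_i\ge w/\lambda^2\}.
\]
We only use vectors $j$ with $w\le L/\lambda^{20}$. Partition $(\Z/L\Z)^S$ into boxes $\tau$ with sides between $P_i$ and $2P_i$, and choose a point $a_\tau$ in each. Fix a function $\vartheta\ge0$ with integral $1$ and $\vartheta(x)\le Ce^{-c|x|^{1/2}}$, whose Fourier transform is supported in $[-1/2,1/2]$, see Appendix~\ref{app:A}. We set
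\[
\theta_\tau(t_S)=\sum_{y\in\tau+L\Z^S}\ \prod_{i\in S}\frac1{P_i}\,\vartheta\Big(\frac{t_i-y_i}{P_i}\Big).
\]
By Poisson summation, $\sum_\tau\theta_\tau=1$ and the frequencies of $\theta_\tau$ satisfy $|\xi_i|\le L/(2P_i)$. Thus, multiplication by $\theta_\tau$ keeps a frequency of scale at most $P_i$ in the band, and changes its scale by at most a factor $2$. The function $\theta_\tau$ is negligible unless $|t_i-a_{\tau,i}|\le\rho P_i$ for all $i\in S$.

A point $p\in\mathcal C(a_\tau)$ is \emph{admissible} if
\begin{equation}\label{eq:adm}
|\partial_ig(p)|\ge\lambda^{12}w\qquad\text{for all }i\in S^*.
\end{equation}
For such a point, let $s_i$ be the sign of $\partial_ig(p)$ and let $m_p=\bigotimes_{i\in S}m^{s_i}_{j_i}$. Let $\Pi_p$ be the operator $\Pi_J$ in the variables $t_U$, where $J\subset\cI_U$ is given by
\begin{equation}\label{eq:chain}
w/\lambda^3\le R_i\le\rho^{20}D,\qquad|z_i-p_i|\le\min(\lambda^4R_i,\rho^{20}D)\qquad(i\in U).
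\end{equation}
It is the identity if $U=\emptyset$. By~\eqref{eq:band}, the operator
\[
T_{\tau,p}=\theta_\tau\,(m_p\otimes\Pi_p)
\]
maps $V$ into $V$.

Its output is carried by a block. To see this, choose $\alpha\in\cI_S$ with levels $j$ and $|z_i(\alpha)-a_{\tau,i}|\le P_i$. Lemma~\ref{lem:geo}(a) and rounding give a point $p'\in\mathcal P(\alpha)$ with $|p'-p|\le Cw$. By~\eqref{eq:carrier}, \eqref{eq:band} and~\eqref{eq:chain}, the block $J(\alpha,p')$ is a carrier. Each block is chosen at most $C$ times.

For each $U$ and each parity vector in $\{0,1\}^S$, let $T$ be the sum of the $T_{\tau,p}$ over all $j$ of that parity, all $\tau$ and all admissible $p$. This defines at most $3^d$ operators $T_1,\dots,T_\nu$, in any order. We set
\[
v_0=v,\qquad v_r=v_{r-1}-T_rv_{r-1}\quad(r=1,\dots,\nu).
\]
If $m^{s}_{j_i}$ does not annihilate a packet of length $R_i$, then $P_i\le8\rho^{16}R_i$. It follows from~\eqref{eq:carrier} that
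\begin{equation}\label{eq:banded}
\langle(I-T_r)\phi_\beta,\phi_\gamma\rangle\approx0\quad\text{unless $\beta$ and $\gamma$ are linked.}
\end{equation}
In particular, every $v_r$ is carried by $\mathcal J$.

\emph{Step 2: the packets near an admissible point.} Let $u$ be one of the $v_r$, and fix $j$, $\tau$ and an admissible $p$. The function $T_{\tau,p}u$ is negligible at $t$ unless
\begin{equation}\label{eq:where}
|t_S-a_\tau|\le\rho w,\qquad\delta:=|t-p|\le\rho^{22}D .
\end{equation}
Fix such a $t$ and expand $u$ in the packets of $\mathcal J$. The value $m_p\phi_{\beta_S}(t_S)$ is negligible unless
\begin{equation}\label{eq:over}
P_i/\rho^{17}\le R_i\le P_i\quad(i\in S),\qquad|z_S-a_\tau|\le\rho^2w .
\end{equation}
An index of $\mathcal J$ that satisfies~\eqref{eq:over} has at most $k$ sides of length $L/\lambda$ or more. Hence it has a witness $(\tilde U,\tilde p)$, its sides are at most $D$, and $|\tilde p_S-a_\tau|\le2\lambda w$. We claim that it is of one of three types:
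\begin{enumerate}
\item[(i)] $|z-p|>\rho^{23}D$;
\item[(ii)] $R_i\ge w/\lambda^2$ and $|z_i-p_i|\le\min(\lambda^3R_i,2D)$ for all $i\in U$;
\item[(iii)] $R_i\le\lambda w$ and $|z_i-p_i|\ge\lambda^{11}w$ for some $i\in U$.
\end{enumerate}
Suppose that (i) fails, so that $|\tilde p-p|\le\eta L$. If $\tilde U=U$, then $|\tilde p-p|\le C\lambda w$ by Lemma~\ref{lem:geo}(b). Furthermore, $R_i\ge w/(\rho^{17}\lambda)$ for $i\in U$ by~\eqref{eq:witness} and~\eqref{eq:over}. This gives (ii).

If $\tilde U\neq U$, then $\tilde U$ meets $S$. It even contains some $l\in S^*$. For, either it contains a direction with $P_l=w$, or else every $l\in\tilde U\cap S$ has $P_l\ge R_l\ge w/(\rho^{17}\lambda)$. Both $p$ and $\tilde p$ are critical for $U\cap\tilde U$. By~\eqref{eq:adm} and Lemma~\ref{lem:geo}(b) for that set,
\[
\lambda^{12}w\le|\partial_lg(p)-\partial_lg(\tilde p)|\le C|p-\tilde p|\le C\max_{i\notin U\cap\tilde U}|p_i-\tilde p_i| .
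\]
The coordinates in $S$ differ by at most $2\lambda w$, so the maximum is attained at some $i\in U\setminus\tilde U$. For this direction, $R_i\le\lambda R_l\le\lambda w$ and $|z_i-\tilde p_i|\le\lambda^2w$. This gives (iii) and proves the claim.

Comparing with~\eqref{eq:chain}, we find that
\begin{equation}\label{eq:select}
\Pi_p\phi_{\beta_U}\approx\phi_{\beta_U}\ \text{ for type (ii)},\qquad\Pi_p\phi_{\beta_U}\approx0\ \text{ for types (i) and (iii)}.
\end{equation}

\emph{Step 3: the values on $X$.} The operator $\Pi_p$ does not respect $X$. We use the gap between the types to replace it, at each point $t$ satisfying~\eqref{eq:where}, by a filter that does.

Suppose first that $\delta\le\lambda^{10}w$. This is always the case if $U=\emptyset$. The packets of types (i) and (iii) are negligible at $t_U$, so by~\eqref{eq:select}
\[
(m_p\otimes\Pi_p)u(t)\approx m_pu(t).
\]
Let $y\ne0$ be an offset of $m_p$. Then $|y|\le w$ and $y_i\partial_ig(p)\ge0$ for all $i$. Moreover, $|y_i|\ge w/\rho^{16}$ for some $i\in S^*$. If $j\neq0$ this holds in a direction of highest level, and if $j=0$ it holds because $S^*=S$ and $y$ is an integer vector. Hence
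\[
g(t+y)-g(t)\ge y\cdot\nabla g(p)-C|y|(\delta+|y|)\ge\lambda^{12}w^2/\rho^{16}-C\lambda^{10}w^2>0 .
\]

Suppose next that $\delta>\lambda^{10}w$. The set $Y=\{i\in U:|t_i-p_i|>\lambda^9w\}$ is not empty, and $p$ is $Y$-critical. Lemma~\ref{lem:geo}(b) for $Y$ gives $\delta\le C(|\nabla_Yg(t)|+\lambda^9w)$. Therefore $|\partial_{i_0}g(t)|\ge c\delta$ for some $i_0\in Y$. Let $s$ be the sign of this derivative, and set
\[
E=E^s_{\lambda^3w}\otimes\bigotimes_{i\in Y\setminus\{i_0\}}E^+_{\lambda^2w},
\]
where the first factor acts in direction $i_0$ and the directions in $U\setminus Y$ are left unchanged. We compare $E$ with $\Pi_p$ at $t_U$.
\begin{itemize}
\item For type (i), $E\phi_{\beta_U}(t_U)\approx0$, because the offsets of $E$ are smaller than $D$.
\item For type (ii), both $\phi_{\beta_U}$ and $E\phi_{\beta_U}$ are negligible at $t_U$, unless $|t_i-z_i|\le\rho R_i+\rho\lambda^3w$ for all $i\in Y$. In the latter case $\lambda^9w\le(\lambda^3+\rho)R_i+\rho\lambda^3w$, so $R_i\ge\lambda^5w$ for all $i\in Y$. Then $E\phi_{\beta_U}=\phi_{\beta_U}$.
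\item For type (iii), consider the direction $i$ in its definition. If $i\in Y$, then $E\phi_{\beta_U}=0$. If $i\notin Y$, then the $i$th factor of the packet is negligible at $t_i$.
\end{itemize}
In view of~\eqref{eq:select}, this shows that
\[
(m_p\otimes\Pi_p)u(t)\approx(m_p\otimes E)u(t).
\]
Let $y$ be an offset of $m_p\otimes E$. For $i\in U$ we have $|\partial_ig(t)|\le C\delta$, because $p$ is $U$-critical. For $i\in S$ we have $y_i\partial_ig(t)\ge-C\delta w$, because $y_i\partial_ig(p)\ge0$. Since $\delta>\lambda^{10}w$,
\[
g(t+y)-g(t)\ge c\,\delta\lambda^3w/\rho-C\delta\rho\lambda^2w-C(\rho\lambda^3w)^2>0 .
\]

In both cases, if $t\in X$ then all the points that are read lie in $X$. For given $U$ and $j$, only $C$ different filters occur, since they depend on $\tau$, $p$ and $t$ only through signs, $Y$ and $i_0$. With the corresponding operators $H$ from~\eqref{eq:reads}, and up to a negligible error,
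\[
|T_{\tau,p}u(t)|\le\theta_\tau(t_S)\sum_H|H(\chi u)(t)|,\qquad t\in X .
\]
On the whole torus we have $\|T_{\tau,p}u\|\le\|\theta_\tau m_pu\|$, because $\Pi_p$ is a contraction that acts on the other variables. Now $\sum_\tau\theta_\tau^2\le1$, there are at most $C$ points $p$ for each $\tau$, and there are $\cO(\log^dL)$ vectors $j$. Hence, up to a negligible error,
\[
\sum_{j,\tau,p}\en{T_{\tau,p}u}^2\le C\log^d(L)\,\en u^2 .
\]
By induction on $r$, each $T_rv_{r-1}$ splits and $\en{v_r}\le\rho^{\cO(1)}$. Thus $v-v_\nu$ splits.

\emph{Step 4: the remainder.} Let $\beta\in\mathcal J$ lie outside the set~\eqref{eq:goal}. We have to show that $\langle v_\nu,\phi_\beta\rangle\approx0$. The index has a witness $(U,\tilde p)$. Let $j$ be the vector of levels of its sides in $S$, and define $P_i$, $w$ and $S^*$ as in Step 1. Then $P_i/\rho^{14}\le R_i\le P_i$ for $i\in S$. Consequently,
\[
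R_i\ge w/(\rho^{14}\lambda)\quad(i\in U),\qquad R_l\ge w/\lambda^3\quad(l\in S^*).
\]
If $w>L/\lambda^{20}$, then the sides in $U$ and the longest side in $S$ would put $\beta$ in $\Long(k+1,\lambda^{22})$. Hence $w\le L/\lambda^{20}$.

Suppose that $|\partial_lg(\tilde p)|<2\lambda^{12}w$ for some $l\in S^*$. Lemma~\ref{lem:geo}(a) then gives a point that is critical for $U\cup\{l\}$. It differs from $\tilde p$ only in those coordinates, and by at most $C\lambda^{12}w\le D$. It would be a witness for $\beta\in\Crit(k+1,\lambda^{16},2D)$. We conclude that
\begin{equation}\label{eq:margin}
|\partial_lg(\tilde p)|\ge2\lambda^{12}w\qquad\text{for all }l\in S^*.
\end{equation}

Let $T_r$ be the operator that belongs to $U$ and the parity of $j$, and let $\gamma$ be close to $\beta$. By~\eqref{eq:band}, the terms of $T_r$ with levels other than $j$ produce no frequency of $\phi_\gamma$. For the levels $j$, the symbol of $m_p$ equals $1$ on all frequencies of $\theta_\tau\phi_{\gamma_S}$, whatever the signs are. Therefore
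\[
\langle T_rv_{r-1},\phi_\gamma\rangle=\sum_\tau\sum_{p\text{ admissible}}\big\langle v_{r-1},\ \theta_\tau\phi_{\gamma_S}\otimes\Pi_p\phi_{\gamma_U}\big\rangle .
\]
The function $\theta_\tau\phi_{\gamma_S}$ is negligible unless $|a_\tau-\tilde p_S|\le2\lambda w$. For such a $\tau$, \eqref{eq:transport} provides a point $p\in\mathcal C(a_\tau)$ with $|p-\tilde p|\le C\lambda w$. This point is admissible by~\eqref{eq:margin}. All neighbours of $\gamma_U$ satisfy~\eqref{eq:chain}, so $\Pi_p\phi_{\gamma_U}\approx\phi_{\gamma_U}$. The other points of $\mathcal C(a_\tau)$ are more than $\eta L$ away from $p$, and their terms are negligible.

Since $\sum_\tau\theta_\tau=1$, we obtain $\langle T_rv_{r-1},\phi_\gamma\rangle\approx\langle v_{r-1},\phi_\gamma\rangle$. In other words, $\langle v_r,\phi_\gamma\rangle\approx0$ for every $\gamma$ close to $\beta$. Fewer than $3^d$ operators follow $T_r$, so~\eqref{eq:banded} gives $\langle v_\nu,\phi_\beta\rangle\approx0$.
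\end{proof}

\section{A reduced algorithm for Fourier extension}\label{s:alg}

Theorem~\ref{thm:Z} bounds the number of iterations of a preconditioned solver by $\rho^{\cO(1)}$. To keep this factor away from the leading term, we iterate on the boundary only. This follows the pattern of the reduced and sparse AZ algorithms in~\cite{CH}: the solution is the sum of a boundary part $x_1$ and an explicit part $x_2$.

\subsection{The structure of the boundary system}

We \emph{mark} the unit cell $t+[0,1]^d$, with $t$ an integer point, if $|g(t)|\le\rho L$. The marked cells cover $\partial X$, there are $\cO(\rho L^{d-1})$ of them, and they are found in $\cO(N)$ operations. For $a=1,2$, let $\cK_a$ be the set of indices for which $B(\beta,\rho^a)$ meets a marked cell. A cell accounts for $\rho^{\cO(1)}$ indices, so
\[
\#\cK_1\le\#\cK_2\le\rho^{\cO(1)}L^{d-1}.
\]
If $\beta\notin\cK_1$, then $B(\beta,\rho)$ lies inside or outside $X$, according to the sign of $g$ at its centre. Correspondingly,
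\begin{equation}\label{eq:eigen}
G\phi_\beta\approx\phi_\beta\quad\text{(inside)},\qquad G\phi_\beta\approx0\quad\text{(outside)}.
\end{equation}

\begin{lemma}\label{lem:sparse}
The columns of $\Phi^*\Phi$ and $\Phi^*G\Phi$ with indices in $\cK_2$ have $\rho^{\cO(1)}L^{d-1}$ entries that are not negligible. A list of that size containing their positions can be made at the same cost. After $\cO(N\log N)$ operations of precomputation, any entry of either matrix can be computed up to a negligible error in $\cO(\rho^d)$ operations.
\end{lemma}

\begin{proof}
The significant entries of $\Phi^*\Phi$ belong to neighbours, and an index has $\cO(\rho^d)$ of those. The entry $\langle\chi\phi_\beta,\phi_\gamma\rangle$ is negligible unless $B(\beta,\rho)$ meets $B(\gamma,\rho)$. If it does, let $B$ be the box formed by the shorter of the two intervals in each direction. Then $\phi_\beta\overline{\phi_\gamma}$ is negligible outside $B$, and $B\subset B(\beta,3\rho)\cap B(\gamma,3\rho)$. If $B$ meets no marked cell, the entry is approximately $0$ or $\langle\phi_\beta,\phi_\gamma\rangle$. Otherwise both enlarged boxes meet a common marked cell, and each cell accounts for $\rho^{\cO(1)}$ such pairs. This proves the first two statements.

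To compute an entry, write the shorter side in direction $i$ as $L/M_i$. By Lemma~\ref{lem:frame}, the frequencies of $\phi_\beta\overline{\phi_\gamma}$ in that direction lie in one of three intervals of length $2M_i$, which depend only on $M_i$. Its Fourier coefficients are thus a DFT of its values on the equispaced grid with $2M_i$ points in direction $i$. Hence $\int_X\phi_\beta\overline{\phi_\gamma}\,d\mu$ is given exactly by a quadrature rule on that grid. The weights are a DFT of the moments
\[
\int_Xe^{2\pi\ii\,\xi\cdot t/L}\,d\mu,
\]
where moments with $|\xi|\ge n$ may be replaced by zero. The moments are given in the continuous setting and require one FFT in the discrete setting.

Since the $M_i$ are powers of two, all these rules together have $\cO(N)$ nodes. They are computed in $\cO(N\log N)$ operations. The weights are at most $L^d$ in size, and only the $\cO(\rho^d)$ nodes in $B$ matter. All nodes and centres lie on a common dyadic grid, so the univariate packet values can be tabulated with $\cO(\log n)$ FFTs of length $\cO(n)$. For $\Phi^*\Phi$ we replace $X$ by the torus.
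\end{proof}

\subsection{The algorithm and its complexity}

The method is presented in Algorithm~\ref{alg}, where $Q=\Pi_{\cK_2}$ and $\kappa$ is an integer as in Theorem~\ref{thm:Z}.

\begin{algorithm}[ht]
\caption{The reduced algorithm for Fourier extension}\label{alg}
{\bf Input:} $b\in\mathbb C^N$, $0<\epsilon\le1/2$\\
{\bf Output:} $x\in\mathbb C^N$ with $x\approx G_\epsilon^{-1}b$
\begin{algorithmic}[1]
\State $a\gets\Phi^*b$ and $b_1\gets\sum_{\beta\in\cK_1}a_\beta\phi_\beta$
\State $x_1\gets0$
\State Repeat $\rho^{2\kappa+1}$ times: $x_1\gets Q\big(x_1+\rho^{-\kappa}Z(b_1-G_\epsilon x_1)\big)$
\State $x_2\gets(1+\epsilon^2)^{-1}\sum_{\beta\notin\cK_1\text{ inside}}a_\beta\phi_\beta+\epsilon^{-2}\sum_{\beta\notin\cK_1\text{ outside}}a_\beta\phi_\beta$
\State $x\gets x_1+x_2$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\|b\|=1$.

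\emph{Accuracy.} By~\eqref{eq:eigen}, $x_2\approx G_\epsilon^{-1}(b-b_1)$. It remains to show that $x_1\approx x^*:=G_\epsilon^{-1}b_1$.

Write $I-Q=\Pi_{\rm in}+\Pi_{\rm out}$, according to the position of the packets outside $\cK_2$. Then $G\Pi_{\rm in}\approx\Pi_{\rm in}$ and $G\Pi_{\rm out}\approx0$. Taking adjoints as well, we find that
\[
GQ\approx QG,\qquad QGQ\approx G-2\Pi_{\rm in}+\Pi_{\rm in}^2\le G .
\]
Thus $Q$ is a contraction in the energy norm, up to a negligible error. All neighbours of indices in $\cK_1$ lie in $\cK_2$, so $Qb_1\approx b_1$ and $Qx^*\approx x^*$. One iteration therefore maps the error $e=x^*-x_1$ to
\[
Q(I-\rho^{-\kappa}ZG_\epsilon)e
\]
plus a negligible term. By Theorem~\ref{thm:Z}, this reduces the energy norm by a factor $1-\rho^{-2\kappa}$. The initial error has energy norm at most $1/\epsilon$, so after $\rho^{2\kappa+1}$ iterations the error is negligible. For large $C_0$ it is below $\epsilon^2$. Negligible errors in the matrix entries do not affect this conclusion, since $G_J\ge\epsilon^2I$.

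\emph{Cost.} We store $b_1$, $x_1$ and $x_2$ by coefficients in the frame, and synthesize once at the end. Steps 1, 4 and 5 then take $\cO(N\log N)$ operations. So does the precomputation of Lemma~\ref{lem:sparse}. The sets $\mathcal P(\alpha)$ depend only on $U$ and $\lfloor z(\alpha)\rfloor$, and they are found by one pass over the grid for each $U$.

In step 3 we have $x_1=\Phi c$ with $c$ supported in $\cK_2$. By Lemma~\ref{lem:sparse}, the vector $\Phi^*(b_1-G_\epsilon x_1)$ has $\rho^{\cO(1)}L^{d-1}$ significant entries and is computed in that many operations. Only the blocks that contain one of these indices contribute to~\eqref{eq:Z}. There are $\rho^{\cO(1)}L^{d-1}$ such blocks, and they can be listed from~\eqref{eq:block}. Each matrix $G_J$ is formed and factorized in $\rho^{\cO(1)}$ operations. Finally, applying $Q$ amounts to multiplying the coefficients by the rows of $\Phi^*\Phi$ with indices in $\cK_2$.

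All iterations together take $\rho^{\cO(1)}L^{d-1}=\cO(N^{1-1/d}\log^C(N/\epsilon))$ operations. The last statement of the theorem follows with $c=1/(dC)$.
\end{proof}

\section{Concluding remarks}

On domains that satisfy Assumption~\ref{ass}, and for $\epsilon\ge\exp(-N^c)$, a regularized Fourier extension has the same asymptotic cost as a Fourier approximation on the bounding box. This holds in every fixed dimension. The sparse boundary system that makes spline extension efficient has a counterpart for Fourier series, and that system can be solved in a number of operations that is nearly linear in its size.

The result has limitations. The exponents in our proof grow exponentially with $d$ and are already far too large for computation when $d=2$. We have not implemented the method, and we do not know how small the blocks can be in practice. We have not analysed rounding errors, although the algorithm only uses FFTs, a stationary iteration and factorizations of positive definite matrices with condition number $\cO(\epsilon^{-2})$. We use Tikhonov regularization, and we do not compute the truncated SVD solution considered in~\cite{CH,MH2}.

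Assumption~\ref{ass} enters through Lemma~\ref{lem:geo}. It ensures that, in each coordinate slice, the packets that cannot be treated at a given stage gather around a bounded number of points. Near a degenerate tangency, a flat face or an edge, they can spread along larger sets, and our blocks no longer suffice. Whether the same complexity can be reached on such domains in all dimensions is left open.

\begin{thebibliography}{99}

\bibitem{AH} {\sc B.~Adcock and D.~Huybrechs}, {\em Frames and numerical approximation}, SIAM Rev., 61 (2019), pp.~443--473.

\bibitem{BCR} {\sc G.~Beylkin, R.~Coifman, and V.~Rokhlin}, {\em Fast wavelet transforms and numerical algorithms I}, Comm. Pure Appl. Math., 44 (1991), pp.~141--183.

\bibitem{Boyd} {\sc J.~P. Boyd}, {\em Fourier embedded domain methods: extending a function defined on an irregular region to a rectangle so that the extension is spatially periodic and $C^\infty$}, Appl. Math. Comput., 161 (2005), pp.~591--597.

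\bibitem{BHP} {\sc O.~P. Bruno, Y.~Han, and M.~M. Pohlman}, {\em Accurate, high-order representation of complex three-dimensional surfaces via Fourier continuation analysis}, J. Comput. Phys., 227 (2007), pp.~1094--1125.

\bibitem{BY} {\sc O.~P. Bruno and A.~Yang}, {\em Two dimensional Fourier continuation for domains with corners}, arXiv:2604.22111, 2026.

\bibitem{CH} {\sc V.~Copp\'e and D.~Huybrechs}, {\em Efficient function approximation on general bounded domains using splines on a Cartesian grid}, arXiv:1911.07894, 2019.

\bibitem{AZ} {\sc V.~Copp\'e, D.~Huybrechs, R.~Matthysen, and M.~Webb}, {\em The AZ algorithm for least squares systems with a known incomplete generalized inverse}, arXiv:1912.03648, 2019.

\bibitem{DGM} {\sc I.~Daubechies, A.~Grossmann, and Y.~Meyer}, {\em Painless nonorthogonal expansions}, J. Math. Phys., 27 (1986), pp.~1271--1283.

\bibitem{dP} {\sc F.~de~Prenter, C.~Verhoosel, H.~van Brummelen, M.~Larson, and S.~Badia}, {\em Stability and conditioning of immersed finite element methods: analysis and remedies}, arXiv:2208.08538, 2022.

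\bibitem{EFJ} {\sc C.~L. Epstein, F.~Fryklund, and S.~Jiang}, {\em An accurate and efficient scheme for function extensions on smooth domains}, arXiv:2206.11318, 2022.

\bibitem{Huy} {\sc D.~Huybrechs}, {\em On the Fourier extension of nonperiodic functions}, SIAM J. Numer. Anal., 47 (2010), pp.~4326--4355.

\bibitem{IM} {\sc A.~Israel and A.~Mayeli}, {\em On the eigenvalue distribution of spatio-spectral limiting operators in higher dimensions}, arXiv:2301.09616, 2023.

\bibitem{Karnik} {\sc S.~Karnik, Z.~Zhu, M.~B. Wakin, J.~Romberg, and M.~A. Davenport}, {\em The fast Slepian transform}, arXiv:1611.04950, 2016.

\bibitem{LL} {\sc Y.~Li and J.~Liu}, {\em A superfast direct solver for 2D type-II inverse nonuniform discrete Fourier transform based on hierarchically semiseparable matrices}, arXiv:2607.00928, 2026.

\bibitem{Lyon} {\sc M.~Lyon}, {\em A fast algorithm for Fourier continuation}, SIAM J. Sci. Comput., 33 (2011), pp.~3241--3260.

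\bibitem{MH1} {\sc R.~Matthysen and D.~Huybrechs}, {\em Fast algorithms for the computation of Fourier extensions of arbitrary length}, SIAM J. Sci. Comput., 38 (2016), pp.~A899--A922.

\bibitem{MH2} {\sc R.~Matthysen and D.~Huybrechs}, {\em Function approximation on arbitrary domains using Fourier extension frames}, SIAM J. Numer. Anal., 56 (2018), pp.~1360--1385.

\bibitem{Rychkov} {\sc V.~S. Rychkov}, {\em On restrictions and extensions of the Besov and Triebel--Lizorkin spaces with respect to Lipschitz domains}, J. London Math. Soc., 60 (1999), pp.~237--257.

\bibitem{Stein} {\sc E.~M. Stein}, {\em Singular Integrals and Differentiability Properties of Functions}, Princeton University Press, 1970.

\bibitem{WEB} {\sc H.~Wilber, E.~N. Epperly, and A.~H. Barnett}, {\em Superfast direct inversion of the nonuniform discrete Fourier transform via hierarchically semi-separable least squares}, arXiv:2404.13223, 2024.

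\bibitem{Xu} {\sc J.~Xu}, {\em Iterative methods by space decomposition and subspace correction}, SIAM Rev., 34 (1992), pp.~581--613.

\bibitem{ZW} {\sc Z.~Zhao and Y.~Wang}, {\em A patchwise local Fourier extension method for function approximation on general two-dimensional domains}, arXiv:2605.09484, 2026.

\end{thebibliography}

\appendix

\section{Construction of the wave packets}\label{app:A}

We use the Gevrey class of functions with $|f^{(m)}|\le C^{m+1}(m!)^2$ for all $m$. It is closed under products and under composition with analytic functions. It contains the function $e_+$ that equals $e^{-1/x}$ for $x>0$ and vanishes otherwise. If $f$ is in this class and has compact support, then $m$ integrations by parts, with $m$ proportional to $|x|^{1/2}$, give
\begin{equation}\label{eq:gevrey}
\Big|\int f(\xi)e^{2\pi\ii x\xi}\,d\xi\Big|\le Ce^{-c|x|^{1/2}}.
\end{equation}
The function $\vartheta$ of \S\ref{s:Z} is a multiple of the square of the left-hand side, for a nonzero $f$ supported in $[-1/4,1/4]$.

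\begin{proof}[Proof of Lemma~\ref{lem:frame}]
With $\omega_0(x)=e_+(x-\frac12)\,e_+(2-x)$, we define
\[
\omega(x)=\frac{\omega_0(x)}{\big(\sum_{\nu\in\Z}\omega_0(2^{-\nu}x)^2\big)^{1/2}},\qquad
\upsilon(x)=\frac{e_+(\frac23-x)}{\big(e_+(\frac23-x)^2+e_+(x-\frac13)^2\big)^{1/2}},
\]
where $\omega=0$ outside $(1/2,2)$. Then $\sum_\nu\omega(2^{-\nu}x)^2=1$ for $x>0$, and $\upsilon(x)^2+\upsilon(1-x)^2=1$. The left windows are
\[
W_\nu(\xi)=\omega(2^{-\nu}\xi)\,\upsilon\big(\xi/(n+1)\big),\qquad\nu\ge0,
\]
and the right windows are $W_\nu(n+1-\xi)$. We discard windows that vanish at all integers. The squares of the remaining ones sum to $1$ on $\{1,\dots,n\}$. For a window $W$ with index $\nu$ we set $M=2^{\nu+1}$, $R=L/M$ and
\[
\phi(t)=(LM)^{-1/2}\sum_\xi W(\xi)e^{2\pi\ii\xi(t-z)/L},\qquad z=0,R,\dots,(M-1)R .
\]

The window is supported on fewer than $M$ consecutive integers. The inner products of a function with these $M$ packets therefore form a unitary DFT of its windowed Fourier coefficients. Summing over the windows proves the Parseval property. The lengths $M$ add up to $\cO(n)$. Hence the tensor product frame has $\cO(N)$ elements, and it is applied by FFTs of total size $\cO(N)$.

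On the support of $W_\nu$ we have $2^{\nu-1}<\xi<2^{\nu+1}$ and $\xi<\frac23(n+1)$. Thus $\xi/2<\min(\xi,n+1-\xi)\le\xi$, which gives $R<\ell(\xi)<8R$. Since $L\ge n+1$, we also get $R>3/8$. The functions $W_\nu(2^\nu\,\cdot)$ are supported in $[1/2,2]$ and satisfy uniform Gevrey bounds. The decay of $\phi$ follows from~\eqref{eq:gevrey} and Poisson summation. The right windows are treated by symmetry.
\end{proof}

\section{Construction of the one-sided kernel}\label{app:B}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
For $z\notin(-\infty,0]$ let
\[
\Psi(z)=a\int_z^\infty\exp\big(-u^{1/2}-u^{-1/2}\big)\frac{du}u,
\]
where the integral follows the ray from the origin through $z$. By Cauchy's theorem, $\Psi$ is analytic and the integral over a complete ray does not depend on its direction. We choose $a$ such that $\Psi(z)\to1$ as $z\to0$. In the sector $|\arg z|\le3\pi/4$ we have $\mathrm{Re}\,z^{\pm1/2}\ge c|z|^{\pm1/2}$, and hence
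\begin{equation}\label{eq:Psi}
|\Psi(z)|\le Ce^{-c|z|^{1/2}},\qquad|1-\Psi(z)|\le Ce^{-c|z|^{-1/2}}.
\end{equation}

Define
\[
\psi(x)=\frac1{2\pi\ii}\int_{\ii\R}\Psi(z)e^{zx}\,dz .
\]
Moving the contour to $\mathrm{Re}\,z=b>0$ gives $|\psi(x)|\le Ce^{bx-c\sqrt b}$. For $x\le0$ we let $b\to\infty$ and find $\psi(x)=0$. For $x>0$ we take $b=c^2/(4x^2)$ and find $|\psi(x)|\le Ce^{-c^2/(4x)}$. For $x\ge1$ we move the contour to the rays $\arg z=\pm3\pi/4$. The integral of $e^{zx}$ along this contour is zero, so we may replace $\Psi$ by $\Psi-1$. Then
\[
|\psi(x)|\le C\int_0^\infty e^{-cu^{-1/2}-cux}\,du\le Ce^{-c'x^{1/3}}.
\]

We set $h_r(y)=\psi(y/r)/r$ for the integers $y\in[r/\rho,\rho r]$. The bounds on $\psi$ show that $\sum|h_r(y)|\le C$, and that the omitted values have a negligible sum. By Poisson summation,
\[
\hat h_r(x)\approx\sum_{y\in\Z}\frac1r\,\psi\Big(\frac yr\Big)e^{2\pi\ii xy}=\sum_{l\in\Z}\Psi\big(-2\pi\ii r(x+l)\big).
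\]
Let $|x|\le1/2$. Since $r\ge\rho$, the terms with $l\ne0$ have a negligible sum by~\eqref{eq:Psi}. Applied to the term $l=0$, the two inequalities in~\eqref{eq:Psi} give the two statements of the lemma.
\end{proof}

\end{document}
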